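# Random Linear Programs with Many Variables and Logarithmically Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs with $n$ variables and $m$ constraints, assuming only that the orderings of the entries in the objective and in the rows are independent and uniformly random. If $m=o(\ln n/(\ln\ln n)^2)$, the self-dual simplex algorithm and every non-cycling dual simplex algorithm take an expected $n^{o(1)}$ pivots. If $m/\ln n\to\infty$, the entries can be chosen, depending on the orderings, so that the expected number of self-dual pivots is superpolynomial in $n$.

## 1. Introduction.

Smale [2,3] proved that, for a fixed number $m$ of constraints, the self-dual simplex algorithm solves a random linear program in $n$ variables with an expected $O((\ln n)^{m(m+1)})$ pivots. Blair [1] found that a bound of this kind needs no information about the sizes of the entries. It is enough that their order within each row be random. He discards the dominated columns and counts all bases of what remains. He remarks that this requires $n$ to be much larger than $m$, but does not say how much larger.

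We show that, for the self-dual algorithm under Blair's assumption, the dividing line is $m=(\ln n)^{1+o(1)}$. Let $P(m,n)$ be the supremum of the expected number of pivots over all distributions satisfying that assumption. There are absolute constants $C$ and $m_0$ such that

$$2^{m/5}\le P(m,n)\le (m\ln n)^{Cm\ln m}.\tag{1.1}$$

The upper bound holds for all $m\ge2$ and $n\ge3$. The lower bound holds for $m_0\le m\le(\ln n)^{3/2}$.

The published bounds we know under this assumption have exponents at least quadratic in $m$. Blair's exponent is $m(m+1)\ln(m+1)+m$. The estimates of Bentley et al. [4] and Devroye [5] for undominated points, combined with the upper bound theorem [6], lower it to $m\lceil m/2\rceil$ for the self-dual algorithm. Even if constants are ignored, such bounds are sublinear only for $m$ up to roughly $\sqrt{\ln n}$.

Better bounds are known when the values of the entries are suitably random. They use rotational symmetry [7,8], sign symmetry [9], or Gaussian noise [10,11]. None of these is available here.

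## 2. Statement of the Problem.

Our linear programs are

$$\max\ cx\quad\text{subject to}\quad Ax\ge b,\quad x\ge0,\tag{2.1}$$

where $A$ is $m$ by $n$, with columns $a_j$, and $n\ge3$. Let $A'$ be $A$ with $c$ attached as row $0$. It has $d=m+1$ rows. The assumption of [1] is

> The entries in each row of $A'$ are distinct. If $\pi_i(j)$ is the rank of $a'_{ij}$ in row $i$, counted from the smallest, then the *rankings* $\pi_0,\dots,\pi_m$ are independent uniformly distributed permutations. $\quad$ (2.2)

This holds if the entries are independent and those in each row have a common continuous distribution. It also allows an adversary to look at all the rankings and then choose any numbers that agree with them. Thus (2.2) is a semi-random model, in the spirit of [12]. The vector $b$ is arbitrary and may depend on $A'$.

Write $\mathbf 1$ for a vector of ones. The self-dual algorithm maintains an optimal basis of

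$$\max\ (c-t\mathbf 1)x\quad\text{subject to}\quad Ax\ge b-t\mathbf 1,\quad x\ge0\tag{2.3}$$

as $t$ decreases from $\infty$. It stops when $t=0$, or when (2.3) ceases to have an optimum. Degeneracy is resolved lexicographically.

## 3. Idea of the proof.

For $y\in\mathbb R^m$, $y\ge0$, the columns which maximize $c_j+ya_j$ form a *tight set*. Consider

$$A'=\begin{pmatrix}10&9&7&4\\-9&-5&-2&-1\end{pmatrix}.\tag{3.1}$$

No column is dominated. However, the only tight sets with more than one member are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, at $y=1/4$, $2/3$ and $3$. Dominance tells us which columns can be useful. We will study which columns can be useful at the same time.

Our upper bound applies to every algorithm with the following property.

> No basis is visited twice, and each basis visited is dual feasible for the objective $c-t\mathbf 1$ for some real $t$. $\quad$ (3.2)

The self-dual algorithm has this property. So does the primal parametric-objective (shadow vertex) algorithm with objective $c-t\mathbf 1$, started at $x=0$ when $b\le0$. So does the dual simplex algorithm, from any dual feasible basis and with any non-cycling pivot rule.

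Put

$$k=\lceil d^2\ln n\rceil+1,\qquad H=k^{4d\lceil\log_2d\rceil+1}.$$

**Theorem 3.1:** With probability at least $1-2e^{-k^3}$, the rankings in (2.2) have the following property. For every matrix $A'$ that agrees with them there are at most $H$ sets of columns, each of size at most $400k^3$, such that every tight set is contained in one of them.

Section 4 contains the proof. The bound on pivots follows quickly.

**Theorem 3.2:** Under (2.2), for all $m\ge1$ and $n\ge3$, an algorithm satisfying (3.2) makes an expected number of pivots at most

$$H\,(401k^3)^m=(d\ln n)^{O(d\ln d)}.\tag{3.3}$$

The implied constant is absolute.

**Proof:** A basis as in (3.2) has a dual solution $y\ge0$ with $c_j+ya_j\le t$ for all $j$, and equality holds when $x_j$ is basic. So its columns of $A$ lie in a tight set. Its other members are among the $m$ surplus variables.

When the property in Theorem 3.1 holds, there are at most $H(400k^3+m)^m$ such bases. In any case there are at most $(n+m)^m\le n^{dm}\le e^k$. The exceptional rankings therefore contribute less than $1$ to the expected number of bases. The number of pivots is one less than the number of bases. QED

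In section 5 we prove the complementary result.

**Theorem 3.3:** There is a constant $m_0$ with the following property. Suppose $\ell=\min(m,\lfloor(\ln n)^{3/2}\rfloor)$ is at least $m_0$, and let $b=-\mathbf 1$. Then there is a distribution satisfying (2.2) for which (2.1) always has an optimum and the expected number of self-dual pivots is at least $2^{\ell/5}$.

**Corollary 3.4:** Let $n\to\infty$ and $m=m(n)$.

(a) If $m=o(\ln n/(\ln\ln n)^2)$, then $P(m,n)\le n^{o(1)}$.

(b) If $m\ge8\ln n$, then $P(m,n)\ge n^{1.1}$ for large $n$.

(c) If $m/\ln n\to\infty$, then $P(m,n)$ eventually exceeds every fixed power of $n$.

**Proof:** For $m\le\ln n$, the logarithm of (3.3) is $O(m(\ln\ln n)^2)$. This gives (a). Theorem 3.3 gives (b) and (c). QED

## 4. The Tight Sets of a Randomly Ranked Matrix.

We regard the columns as random points in a grid of ranks. A tight set lies on the boundary of a region with no column strictly inside. We show that such a region has small measure, and we enclose it in a slightly larger region taken from a short list.

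This plan resembles the cap covering method of Bárány and Larman [13]. Our approximations round partial sums to quantiles, a device used for counting knapsack solutions by Gopalan et al. [14]. We count them by repeated halving, as Gusfield [15] did for parametric shortest paths.

Let $\Omega=\{1,\dots,n\}^d$, with points $r=(r_0,\dots,r_m)$ and uniform probability measure $\mu$. Column $j$ gives the point $p_j=(\pi_0(j),\dots,\pi_m(j))$. A matrix agreeing with the rankings has $a'_{ij}=f_i(\pi_i(j))$, with each $f_i$ increasing.

For a real function $S$ on $\Omega$ and $0\le q\le k-1$, let $s_q$ be the largest value of $S$ such that $\mu(S\ge s_q)\ge e^{-q/d}$. Then $s_0=\min S$. Also $s_{k-1}=\max S$, because $e^{-(k-1)/d}\le n^{-d}$. Let $S^+$ and $S^-$ be the results of rounding $S$ up and down to the set $\{s_0,\dots,s_{k-1}\}$.

**Lemma 4.1:** For every real $x$,

$$\mu(S^-\ge x)\le\mu(S\ge x)\le\mu(S^+\ge x)\le e^{1/d}\mu(S^-\ge x).$$

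**Proof:** Only the last inequality needs proof. If $x\le s_0$ or $x>s_{k-1}$, the two events are the same. Otherwise $s_{q-1}<x\le s_q$ for some $q$. The set $\{S^+\ge x\}=\{S>s_{q-1}\}$ has measure less than $e^{-(q-1)/d}$, by the maximality of $s_{q-1}$. The set $\{S^-\ge x\}=\{S\ge s_q\}$ has measure at least $e^{-q/d}$. QED

Split $\{0,\dots,m\}$ into two parts as equal as possible, and continue until single rows are reached. This gives a binary tree whose nodes are sets $I$ of rows. It has $d-1$ internal nodes, and their sizes add up to at most $d\lceil\log_2d\rceil$.

Given the $f_i$ and $y=(y_0,\dots,y_m)\ge0$, let $W_I(r)=\sum_{i\in I}y_if_i(r_i)$. We define upper and lower approximations to $W_I$. At a leaf $I=\{i\}$, round the coordinate function $r_i$ and put

$$U_I=y_if_i(r_i^+),\qquad L_I=y_if_i(r_i^-).$$

If $I$ has children $J$ and $J'$, put

$$U_I=(U_J+U_{J'})^+,\qquad L_I=(L_J+L_{J'})^-.$$

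Then $L_I\le W_I\le U_I$. Both approximations are nondecreasing in $r$, depend only on the coordinates in $I$, and take at most $k$ values. At the root we omit the subscript.

**Lemma 4.2:** For every real $t$,

$$\mu(U\ge t)\le e^2\mu(W\ge t),\qquad \mu(W>t)\le e^2\mu(L>t).$$

**Proof:** We show by induction that, for all $x$,

$$\mu(U_I\ge x)\le e^{(2|I|-1)/d}\mu(W_I\ge x).$$

At a leaf this follows from Lemma 4.1, since $y_if_i$ is nondecreasing. At an internal node, replacing $U_I$ by $U_J+U_{J'}$ costs a factor $e^{1/d}$. Condition on the coordinates in $J'$ and replace $U_J$ by $W_J$. Then condition on those in $J$ and replace $U_{J'}$ by $W_{J'}$. The three factors have the required product.

The same argument gives $\mu(W_I\ge x)\le e^{(2|I|-1)/d}\mu(L_I\ge x)$. For the strict inequalities, take $x$ slightly larger than $t$. QED

The functions $f_i$ may depend on the points $p_j$. We therefore need a single family of sets, fixed in advance, which contains the approximations for all $f_i$ and $y$.

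**Definition 4.3:** A *scheme* consists of a sign $+$ or $-$ and, for each internal node, a table $\{1,\dots,k\}^2\to\{1,\dots,k\}$. Given $r\in\Omega$, it labels the nodes as follows. Leaf $i$ receives the position of $r_i^+$ (or $r_i^-$, according to the sign) in the increasing list of its possible values. An internal node applies its table to the labels of its children. The scheme *accepts* $r$ if the root has label $1$. A subset of $\Omega$ is *simple* if it is the set accepted by some scheme and is closed under increasing coordinates.

All the sets $\{U\ge t\}$ and $\{L>t\}$ are simple. To see this, let the label of each internal node below the root record which value $U_I$ (or $L_I$) takes, and let the root make the comparison with $t$.

Since $d\le\sqrt k$ and $\ln k\le\sqrt k$, the number of simple sets is at most

$$2k^{(d-1)k^2}\le e^{dk^2\ln k}\le e^{k^3}.\tag{4.1}$$

**Lemma 4.4:** With probability at least $1-2e^{-k^3}$, every simple set $E$ satisfies:

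(i) if $\mu(E)\ge2k^3/n$, then $E$ contains some $p_j$;

(ii) if $\mu(E)\le110k^3/n$, then $E$ contains fewer than $400k^3$ of the $p_j$.

**Proof:** We use three facts from Joag-Dev and Proschan [16]. The entries of a uniformly random permutation are negatively associated. A union of independent negatively associated families is negatively associated. For nonnegative functions of disjoint parts of such a family, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations.

The indicator of $p_j\in E$ is a nondecreasing function of the ranks in column $j$, with mean $\mu(E)$. Hence (i) fails for $E$ with probability at most $(1-\mu(E))^n\le e^{-2k^3}$. With $s=400k^3$, (ii) fails with probability at most

$$\binom ns\mu(E)^s\le(110e/400)^s\le e^{-2k^3}.$$

Now apply (4.1). QED

The bound (4.1) is too large to use for counting bases. Once the matrix is fixed, however, few of the simple sets occur.

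**Lemma 4.5:** Fix the $f_i$. As $y\ge0$ and $t$ vary, there are at most $H$ different nonempty sets $\{U\ge t\}$.

**Proof:** For each node $I$ we divide the nonnegative vectors $(y_i)_{i\in I}$ into $N_I$ classes. Each class will have a partition of $\Omega$ into at most $k$ blocks, and a linear form in $(y_i)_{i\in I}$ for each block. Throughout the class, $U_I$ will equal that form on that block.

For a leaf one class is enough. The blocks are the level sets of $r_i^+$.

Let $I$ have children $J$ and $J'$, and fix a class for each. The common refinement of their partitions has at most $k^2$ blocks. On each of these, $U_J+U_{J'}$ is a fixed linear form. Subdivide the product of the two classes according to the signs $(+,0,-)$ of all differences of these forms. An arrangement of $M$ hyperplanes in $\mathbb R^s$ has at most $\sum_{i\le s}2^i\binom Mi\le(2M+1)^s$ faces. With $M\le\binom{k^2}2$, we obtain at most $k^{4|I|}$ subclasses.

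Within a subclass, the order of the values on the blocks is fixed, including ties. The measures of the blocks are also fixed. Hence each quantile $s_q$ is the value on a fixed block, and each block is rounded up to a fixed one of these. Merging the blocks which are rounded to the same value gives the required partition. Thus

$$N_I\le N_JN_{J'}k^{4|I|}.$$

The root therefore has at most $k^{4d\lceil\log_2d\rceil}$ classes. In each of them the blocks are in a fixed order, so there are at most $k$ nonempty sets $\{U\ge t\}$. QED

**Proof of Theorem 3.1:** Suppose the conclusions of Lemma 4.4 hold. This is a property of the rankings alone. Take any matrix agreeing with them and any $y\ge0$ with $y_0=1$. Let $t=\max_jW(p_j)$.

The simple set $\{L>t\}$ contains no $p_j$, so its measure is less than $2k^3/n$. Since $f_0$ is strictly increasing, $\mu(W=t)\le1/n$. Lemma 4.2 and $k\ge6$ give

$$\mu(U\ge t)\le e^2\left(\frac{2e^2k^3}n+\frac1n\right)\le\frac{110k^3}n.$$

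Hence $\{U\ge t\}$ contains fewer than $400k^3$ of the $p_j$. These include the whole tight set for $y$, because $U\ge W$. By Lemma 4.5, at most $H$ such sets arise. QED

## 5. Programs with Exponentially Many Pivots.

We make the dual variables compute an iterated folding of an interval. Folding underlies the examples of Klee and Minty [17] and Murty [18], and a related two-variable recursion appears in [19]. Our task is to fit such an example to random rankings with a bounded number of rows per fold. Each row offers on the order of $\ln n$ usable columns, and we select those whose ranks in the other rows give the connections we need.

Only the first $\ell$ rows of $A$ take part in the construction. We have $\ln n\ge\ell^{2/3}$, and all asymptotic notation in this section refers to $\ell\to\infty$. Number the columns so that $c$ is to be decreasing. Generate the rankings of the rows of $A$ from independent variables $X_{ij}$, uniform on $[0,1]$.

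**Definition 5.1:** Let $1\le i\le\ell$. Column $j$ is *high* in row $i$ if $X_{ij}>1-n^{-2/3}$. It is *low* in row $i$ if $X_{ij}<(1-n^{-2/3})/\ell$. It is a *record* of row $i$ if it is high there and $X_{ij}>X_{ij'}$ for all $j'<j$. A record of row $i$ has *type* $(i;S)$, where $S$ is the set of rows in which it is low.

**Lemma 5.2:** Let $K=\lfloor\ell/4\rfloor$. For $\ell$ sufficiently large, both of the following hold with probability at least $1/5$.

(i) No column is high in two rows, and column $1$ is neither high nor low in any row.

(ii) There are distinct rows $u_0,\dots,u_K$, $v_0,\dots,v_K$, $w_0,\dots,w_{K-1}$, a record of type $(v_0;\emptyset)$, and, for $0\le q<K$, records of the four types

$$(w_q;\{u_q\}),\quad(v_{q+1};\{w_q,v_q\}),\quad(u_{q+1};\{w_q\}),\quad(u_{q+1};\{v_q\}).$$

**Proof:** The probability that some column is high twice, or that column $1$ is high at all, is at most $\ell^2n^{-1/3}+\ell n^{-2/3}=o(1)$.

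By Chebyshev's inequality, a row has at least $n^{1/4}$ high columns except with probability $O(n^{-1/3})$. Given their positions, the $s$-th of them is a record with probability $1/s$, independently for different $s$ [20]. By Chernoff's bound, the row then has at least $(\ln n)/8\ge\ell^{2/3}/8$ records, except with probability $n^{-1/32}$. These estimates may be summed over the $\ell$ rows.

Condition on the positions and values of all high entries, and suppose that none of these failures occurs. The remaining entries are low independently, each with probability $1/\ell$. In particular column $1$ is low nowhere with probability at least $1/4$, independently of the types of the records. It remains to show that (ii) has probability $1-o(1)$.

For each row draw an independent Poisson variable with mean $\ell^{2/3}/16$, and keep that many records. If there are too few, supply fictitious ones with independently generated types. With probability $1-o(1)$ no fictitious record is needed. The numbers of kept records of the various types are independent Poisson variables. For $i\notin S$ and $|S|\le2$, the mean for type $(i;S)$ is at least

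$$\ell^{2/3-|S|}/50.\tag{5.1}$$

Choose any two rows as $u_0$ and $v_0$. A record of type $(v_0;\emptyset)$ exists with probability $1-o(1)$. Suppose we have reached $u_q$ and $v_q$. At least $\ell/5$ rows are unused. Divide them into three groups of size at least $\ell/16$.

In the first group, find all rows $w$ having a record of type $(w;\{u_q\})$. By (5.1) and Chernoff's bound there are $\Omega(\ell^{2/3})$ of them, except with probability $\exp(-\Omega(\ell^{2/3}))$.

Next examine the types $(v;\{w,v_q\})$ for these $w$ and for $v$ in the second group. Their total mean is $\Omega(\ell^{2/3}\cdot\ell\cdot\ell^{-4/3})=\Omega(\ell^{1/3})$. A record of any such type supplies $w_q$ and $v_{q+1}$.

Finally, each row $u$ of the third group has records of both types $(u;\{w_q\})$ and $(u;\{v_q\})$ with probability $\Omega(\ell^{-2/3})$, independently. Any such row will serve as $u_{q+1}$.

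Every type examined in this step has $u_q$, $v_q$ or $w_q$ in its set $S$, and no later step examines such a type. So no type is examined twice. Each step therefore fails with conditional probability $\exp(-\Omega(\ell^{1/3}))$, and all $K$ steps succeed with probability $1-o(1)$. QED

**Lemma 5.3:** Suppose (i) and (ii) hold, and let $b=-\mathbf 1$. There is a matrix $A'$ with the given rankings for which (2.1) has an optimum and the self-dual algorithm makes at least $2^K-1$ pivots.

**Proof:** For $t\ge0$, the right-hand side of (2.3) is a positive multiple of $-\mathbf 1$. So (2.3) has the same optimal bases as the program with right-hand side $-\mathbf 1$. By duality, the value of that program is

$$\phi(t)=\min\Big\{\sum_iy_i:\ y\ge0,\ \ c_j+ya_j\le t\text{ for all }j\Big\}.\tag{5.2}$$

Each basis accounts for at most one linear piece of this convex function. It suffices to make $\phi(0)$ finite and to produce $2^K-1$ corners with $t>0$. We first allow ties in the rows of $A$.

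*The matrix.* Call the rows in (ii), and one record of each listed type, *chosen*. Let $\delta>0$ be small, $\alpha=\delta/10$, and $\omega=1/(2\ell)$. Put $\alpha_i=\alpha$ for the rows $u_q$ and $w_q$, and $\alpha_i=\alpha^2/2$ for the rows $v_q$. Put $C_1=0$ and $C_j=1+\delta j$ for $j\ge2$. For a chosen column $j$ of type $(i;S)$, let

$$h_j=C_j+\sum_{r\in S}\alpha_r-\kappa_j.$$

Here $\kappa_j=\alpha^{2q+2}4^{-q}/2$ if the type is $(u_{q+1};\{v_q\})$, and $\kappa_j=0$ otherwise. We have $C_j\le h_j\le C_j+2\alpha$. Thus the $h_j$ are at least $1$, increase with $j$, and tend to $1$ as $\delta\to0$.

For a chosen row $i$, let $g_{ij}=-\alpha_i$ if $j$ is low in row $i$. Otherwise let $g_{ij}$ be the largest $h_{j'}$ over the chosen records $j'$ of row $i$ with $X_{ij'}\le X_{ij}$, or $0$ if there is none. Then $g_{ij}$ is a nondecreasing function of $X_{ij}$. A chosen column $j$ of type $(i;S)$ has $g$-entries $h_j$ in row $i$, $-\alpha_r$ in the rows $r\in S$, and $0$ in the other chosen rows.

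Set $a_{ij}=g_{ij}$ for $i=u_0$, and $a_{ij}=g_{ij}-\omega$ for the other chosen rows. All remaining rows of $A$ are zero. Set $c_j=\gamma-C_j$, with $\gamma$ to be fixed below.

Let $Y$ be the sum of $y_i$ over the chosen rows other than $u_0$, and let $\theta=t-\gamma+\omega Y$. The constraints in (5.2) become

$$\sum_{i\text{ chosen}}g_{ij}y_i\le C_j+\theta.\tag{5.3}$$

Column $1$ says that $\theta\ge0$. For chosen rows write $y_i=1+z_i$, and put $\lambda=z_{u_0}$. A chosen column $j$ of type $(i;S)$ says that

$$h_jz_i\le\theta+\kappa_j+\sum_{r\in S}\alpha_rz_r.\tag{5.4}$$

*The folding.* For given $\lambda$ and $\theta$, the system (5.4) has a largest solution $z_i(\lambda,\theta)$. It is found by taking the rows in the order $v_0,w_0,v_1,u_1,w_1,\dots$ and making each variable as large as possible. These functions are concave, piecewise linear and nondecreasing. Induction in the same order shows, for small $\delta$, that

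$$z_i(\lambda,\theta)\le z_i(\lambda,0)+2\theta\quad(\theta\ge0),\tag{5.5}$$

and that $0\le z_i(\lambda,0)\le1$ for $0\le\lambda\le1$.

Let $Y(\lambda)$ be the value of $Y$ at the largest solution with $\theta=0$. It is concave, and it is strictly increasing because $z_{w_0}$ is. We set $\gamma=\omega Y(1)$.

As $\delta\to0$, the functions $z_{u_q}(\lambda,0)/\alpha^{2q}$ and $z_{v_q}(\lambda,0)/(2\alpha^{2q})$ converge to functions $F_q$ and $G_q$ given by

$$F_0=\lambda,\quad G_0=0,\qquad F_{q+1}=\min\big(F_q,\ G_q+\tfrac12\,4^{-q}\big),\quad G_{q+1}=\tfrac12(F_q+G_q).$$

Let $\tau(x)=2\min(x,1-x)$. If $F_q-G_q=4^{-q}x$, then $F_{q+1}-G_{q+1}=4^{-q-1}\tau(x)$. Hence $F_K-G_K$ is alternately $0$ and $4^{-K}$ at the successive multiples of $2^{-K}$ in $[0,1]$.

Fix $\delta$ so small that $z_{u_K}(\lambda,0)-\frac12z_{v_K}(\lambda,0)$ also alternately rises and falls from each of these points to the next. This function then has at least $2^K-1$ corners in $(0,1)$. Each is a corner of $z_{u_K}$ or of $z_{v_K}$. Corners cannot cancel in a sum of concave functions, so each is a corner of $Y(\lambda)$.

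*The other columns.* We check that, for $0\le\lambda\le1$ and $\theta=0$, the largest solution satisfies all of (5.3). Let $j\ge2$ be a column which was not chosen. By (i), it has at most one positive entry $g_{ij}$. If it has none, (5.3) is clear.

Otherwise $g_{ij}=h_{j'}$ for a chosen record $j'$ with $X_{ij'}<X_{ij}$. Since $j'$ is a record, $j>j'$. The constraint of column $j'$, together with $y_r\le2$, gives

$$h_{j'}y_i\le C_{j'}+4\alpha<C_j,$$

as required. So these solutions, with $y_i=0$ in the rows not chosen, are feasible in (5.2) for

$$t(\lambda)=\omega\,(Y(1)-Y(\lambda)).$$

Taking $\lambda=1$ shows that $\phi$ is finite on $[0,\infty)$.

*The corners of $\phi$.* Let $\lambda^*\in(0,1)$ be a corner of $Y(\lambda)$. Choose $\sigma>0$ so that $1/\sigma$ is strictly between the two slopes there, and let $\rho=(1+\sigma)/\omega$. For every $(y,t)$ feasible in (5.2), inequality (5.5) gives $Y\le Y(\lambda)+2\ell\theta$. Therefore

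$$\sum_iy_i+\rho t\ \ge\ 1+\rho\gamma+\lambda-\sigma Y+\rho\theta\ \ge\ 1+\rho\gamma+\lambda-\sigma Y(\lambda)+2\ell\theta.$$

The last expression is least only at $\lambda=\lambda^*$, $\theta=0$. The solution constructed above attains that value, and any solution attaining it has $Y=Y(\lambda^*)$. Thus $t(\lambda^*)>0$ is the unique minimizer of $\phi(t)+\rho t$, and so it is a corner of $\phi$. Different $\lambda^*$ give different corners.

*Removing ties.* Subtract $\varepsilon(1-X_{ij})$ from every $a_{ij}$. The rows now have distinct entries and the given rankings. The feasible set in (5.2) can only grow, so the new value function satisfies $\phi_\varepsilon\le\phi$.

For fixed $t\ge0$ its minimizers are bounded, and their limit points as $\varepsilon\to0$ are feasible for the old problem. Hence $\phi_\varepsilon(t)\to\phi(t)$. Surround the corners of $\phi$ by disjoint intervals. On each, three points show that $\phi$ is not affine. For small $\varepsilon$ the same points show this for $\phi_\varepsilon$. So $\phi_\varepsilon$ has at least $2^K-1$ corners with $t>0$. QED

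**Proof of Theorem 3.3:** When (i) and (ii) hold, use the matrix of Lemma 5.3. Otherwise put $a'_{ij}=\pi_i(j)-n-1$. The resulting distribution satisfies (2.2), and every program has an optimum. The expected number of pivots is at least $(2^{\lfloor\ell/4\rfloor}-1)/5$, which exceeds $2^{\ell/5}$ for large $\ell$. QED

## 6. Concluding Remarks.

Corollary 3.4 leaves a factor $(\ln\ln n)^2$ in the position of the dividing line, and we have not been able to remove it. The construction in section 5 chooses the values after seeing the rankings. It therefore gives no lower bound for Smale's narrower model [3], in which the distribution of the matrix itself is invariant under permutations within rows.

For fixed $m$, the exponent of $\ln n$ in (3.3) is $4d\lceil\log_2d\rceil+3m+1$. This improves on the quadratic exponents of section 1 only when $m$ is large. Also, our class (3.2) is different from Blair's class of algorithms which never enter a dominated column. We make no claim about that class as a whole, or about the largest reduced cost rule.

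Section 4 uses strict monotonicity only for $f_0$, so it extends to the discrete distributions allowed by condition (2.2)′ of [1]. Break ties in the rows of $A$ at random, and perturb $c$ lexicographically. Given $\pi_0$, the rankings $\pi_1,\dots,\pi_m$ are independent and uniform. A random renumbering of the columns makes all $d$ rankings independent and uniform, and does not change the number of dual feasible bases. So (3.3) holds for algorithms which satisfy (3.2) with the perturbed $c$.

Finally, Theorem 3.1 has a geometric consequence. Take $n>d$ independent points from any distribution on $\mathbb R^d$, $d\ge2$, whose coordinates are independent and have no atoms. Given a facet of their convex hull, reverse coordinates so that its outer normal is nonnegative, and take as row $0$ a coordinate in which the normal is positive. The $d$ vertices of the facet then form a tight set. There are $d2^d$ such choices of coordinates, and for each the exceptional rankings contribute at most $2n^de^{-k^3}<1$. So the expected number of facets is at most

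$$d2^d\big(H(400k^3)^d+1\big)=(d\ln n)^{O(d\ln d)}.$$

For fixed $d$, the exponent of $\ln n$ obtained from [5,6] is $(d-1)\lfloor d/2\rfloor$. Pafis [21] has sharp estimates in fixed dimension when the distribution is log-concave. Our bound needs no such condition, and it is $n^{o(1)}$ for $d=o(\ln n/(\ln\ln n)^2)$. In the other direction, Brazitikos and Pafis [22] obtain at least $d^{d/2}e^{-O(d)}$ expected facets for a class of product distributions when $d$ is a large constant multiple of $\ln n$.
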